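# Thresholds of Non-binary LDPC Ensembles in Time Polynomial in the Alphabet Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of evaluating non-binary low-density parity-check (LDPC) ensembles under belief propagation (BP). The alphabet has size $q=2^m$, the edge labels are uniform over $\mathrm{GF}^*(q)$ or over the general linear group, variable degrees are at least two, and check degrees are at least three. For any binary memoryless symmetric channel, we give a randomized algorithm which finds either that density evolution fails, or that it succeeds once a fraction $\theta$ of the symbols is shortened. Its number of arithmetic operations is polynomial in $q$, $1/\theta$ and the maximum degree. We then remove the shortening for the standard channels. For a fixed degree distribution of positive rate, the BP threshold itself can be computed to within $\epsilon$ in randomized time polynomial in $q$ and $1/\epsilon$. This holds on the binary erasure channel. It also holds on the binary symmetric and Gaussian channels, under a non-tangency condition which every regular ensemble satisfies.

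# 1 Introduction

The design of binary LDPC codes rests on *density evolution* [16]. A message of the binary BP decoder is one real number, so its distribution can be followed on a grid. This makes it routine to compute the threshold of a degree distribution over a *binary memoryless symmetric* (BMS) channel.

Larger alphabets go back to Gallager [7], and Davey and MacKay [6] showed by example that they can improve performance. Rathi and Urbanke [15] identified the lack of an efficient evaluation method as a basic obstacle to studying such codes. They removed it for labels from the general linear group and the *binary erasure channel* (BEC), where it suffices to follow the dimension of a subspace. For field labels one must follow orbits of subspaces [15, 18]. On other channels one must follow a distribution on a simplex of dimension $q-1$.

Later work has used Gaussian approximations [4] and finite-dimensional bounds [21], which do not determine the threshold to a prescribed accuracy. Quantization is expensive. Tal [19] showed that for some channels a degraded approximation with information loss $\epsilon$ needs on the order of $\epsilon^{-(q-1)/2}$ outputs, and he presented this as a barrier to non-binary density evolution. Kartowsky and Tal [10] proved the same for upgrading. The rigorous method of Bhatnagar and Maneva [5] for tree recursions is exponential in the alphabet size. That of Gu [8] gives one-sided bounds for binary alphabets.

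In practice one uses Monte Carlo simulation, also called *population dynamics* [12]. It is consistent for a fixed number of iterations under regularity assumptions [14]. Three difficulties separate this from an efficient computation of the threshold. Sampling errors may grow exponentially with the number of iterations. A recursion which appears stuck may only be slow. Finally, a small perturbation of the recursion may move the threshold by a large amount.

We overcome all three for the two ensembles of [15]. On every BMS channel, a population of polynomial size, run for polynomially many iterations, decides the success of density evolution up to a small amount of shortening (Theorem 3.1). For a fixed degree distribution of positive rate, this gives the threshold of the unshortened ensemble in time polynomial in $q$ and $1/\epsilon$ (Theorem 3.2). The latter result covers the BEC and, under a non-tangency condition, the binary symmetric channel (BSC) and the binary-input Gaussian channel (BAWGNC). We know of no earlier algorithm with such a guarantee. The polynomials have large degree. In Theorem 3.2 the degree depends on the degree distribution, and our proof does not make it explicit.

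Section 2 fixes notation and an order on densities. Section 3 gives the algorithm and the two theorems. Section 4 bounds the number of iterations and the population size. Section 5 bounds the effect of shortening on the threshold, and Section 6 lists open questions.

# 2 Preliminaries

The alphabet is $\mathcal S=\mathrm{GF}(2)^m$, and $q=2^m$. The $m$ bits of a symbol are sent over a BMS channel. Edge labels are independent and uniform in a group $G$. For the ensemble $\mathrm{EGF}(\lambda,\rho,m)$ this group is $\mathrm{GF}^*(q)$, written in any basis. For $\mathrm{EGL}(\lambda,\rho,m)$ it consists of all invertible binary matrices. We use only that $G$ acts linearly and is transitive on the non-zero symbols. Throughout, variable degrees lie in $[2,D]$ and check degrees in $[3,D]$. The design rate is $r$.

A *message* is a probability vector on $\mathcal S$. It is *perfect* if it is a point mass. A *density* $\mathsf a$ is a probability law on messages. We read it as a channel: draw $\mu$ from $\mathsf a$, draw $Z$ from $\mu$, and on input $X$ output $(\mu,X+Z)$. The *centered message* $\psi=\mu(Z+\cdot)$ is the posterior which the receiver computes when $X=0$. We identify densities whose centered messages have the same law. For every density,

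$$\mathbb P\{\psi(0)\le t/q\}\le t. \tag{1}$$

We write $\Delta_\infty$ for the perfect channel and $\Delta_0$ for the useless one. A function of messages is extended to densities by taking its mean.

Let $\psi,\psi'$ be independent centered messages of $\mathsf a,\mathsf b$. The centered message of $\mathsf a\boxtimes\mathsf b$ is the convolution $\psi*\psi'$. That of $\mathsf a\circledast\mathsf b$ is the normalized pointwise product. These are the check and variable node rules.

A density is *invariant* if it is unchanged by $G$. Let $\mathsf c$ be the density of $m$ uses of the BMS channel, averaged over $G$. Both node rules commute with $G$, so the labels can be absorbed into $\mathsf c$. Density evolution is then the iteration of

$$T\mathsf a=\mathsf c\circledast\lambda(\rho(\mathsf a)),$$

started at $\Delta_0$. Powers in $\lambda$ refer to $\circledast$, and powers in $\rho$ to $\boxtimes$. It *succeeds* if the error probability $P_e(T^t\Delta_0)$ tends to zero, and *fails* otherwise.

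*Shortening by $\theta$* fixes a random fraction $\theta$ of the symbols to zero. It changes the design rate to $(r-\theta)/(1-\theta)$ and replaces $\mathsf c$ by $(1-\theta)\mathsf c+\theta\Delta_\infty$. Hence it replaces $T$ by

$$T_\theta\mathsf a=(1-\theta)T\mathsf a+\theta\Delta_\infty .$$

Put $\mathfrak B_\alpha(\mu)=\sum_y\sqrt{\mu(y)\mu(y+\alpha)}$, and let $\mathfrak B$ be its average over $\alpha\ne0$. Put $z=(q-1)\mathfrak B$, so that $1+z(\mu)=(\sum_y\sqrt{\mu(y)})^2$. Each $\mathfrak B_\alpha$ is multiplicative under $\circledast$. Subadditivity of the square root and Cauchy–Schwarz give

$$1+z(\mathsf a\boxtimes\mathsf b)\le(1+z(\mathsf a))(1+z(\mathsf b)),\qquad P_e\le z\le2\sqrt{qP_e}+qP_e. \tag{2}$$

Thus success is equivalent to $\mathfrak B(T^t\Delta_0)\to0$. If the BMS channel has Bhattacharyya constant $B$, then

$$\mathfrak B(\mathsf c)=\frac{(1+B)^m-1}{2^m-1}\le\Big(\frac{1+B}2\Big)^m .$$

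We write $\sigma=\lambda'(0)\rho'(1)\mathfrak B(\mathsf c)$.

We compare densities through estimation errors. Let $X$ have any law $P$ on $\mathcal S$, and let $g$ be a real function with $\operatorname{Var}g(X)>0$. The associated *test* is

$$\varphi(\mu)=\frac{\mathbb E\operatorname{Var}(g(X)\mid X+Z)}{\operatorname{Var}g(X)}
=\sum_{x\ne x'}\pi(x,x')\sum_y\frac{\mu(y+x)\,\mu(y+x')}{\sum_{x''}P(x'')\mu(y+x'')}. \tag{3}$$

Here $0/0=0$, and $\pi(x,x')=P(x)P(x')(g(x)-g(x'))^2/(2\operatorname{Var}g(X))$ is a probability distribution. Tests take values in $[0,1]$ and are unchanged by translations of $\mu$. They satisfy $\varphi(\Delta_\infty)=0$ and $\varphi(\Delta_0)=1$.

We write $\mathsf a\succeq\mathsf b$ if $\varphi(\mathsf a)\ge\varphi(\mathsf b)$ for all tests. This holds in particular if $\mathsf a$ is degraded with respect to $\mathsf b$. The relation is a form of the less noisy order [11], which was applied to BP in [17] and [8].

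**Lemma 2.1 (Properties of Tests)**

1. *The operations $\circledast$ and $\boxtimes$ preserve $\succeq$ in each argument.*
2. *$\mathfrak B$ is an average of tests.*
3. *If $\mathsf a$ is invariant, then $\varphi(\mathsf a)\ge\mathfrak B(\mathsf a)^2$ for every test.*
4. *If $e^{-s}\mu\le\mu'\le e^{s}\mu$ entrywise, then $|\varphi(\mu)-\varphi(\mu')|\le3s$ for every test.*

*Proof.* In both operations the receiver has side information $O$ coming from $\mathsf b$, and an output $Y$ of $\mathsf a$ on some input $X'$. For $\circledast$ we have $X'=X$. For $\boxtimes$, the input $X'$ is $X$ plus the noise of $\mathsf b$. With $g'=\mathbb E[g(X)\mid O,X']$,

$$\mathbb E\operatorname{Var}(g(X)\mid O,Y)=\mathbb E\operatorname{Var}(g(X)\mid O,X')+\mathbb E\operatorname{Var}(g'\mid O,Y).$$

The first term does not depend on $\mathsf a$. Given $O$, the second is a non-negative multiple of a test of $\mathsf a$. This proves part 1.

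For part 2, take $P(0)=t$ and $P(\alpha)=1-t$, and use

$$\sqrt{uv}=\int_0^1\frac{uv}{tu+(1-t)v}\,\frac{dt}{\pi\sqrt{t(1-t)}} .$$

The denominators in (3) sum to one over $y$. By Cauchy–Schwarz the inner sum is therefore at least $\mathfrak B_{x+x'}(\mu)^2$. Jensen's inequality and transitivity give part 3. Under the hypothesis of part 4, formula (3) shows that the two values are within a factor $e^{3s}$, and both are at most one. ∎

# 3 Population Algorithm

Fix $0<\theta\le1/8$ and a failure probability $0<\beta<1/2$. Put

$$\eta=\frac{\theta}{14D^2q},\qquad\gamma=\frac{\theta\eta^2}{120}.$$

With a sufficiently large absolute constant $A$, put

$$\ell=\big\lceil Aq^2D^4\gamma^{-4}\ln(1/\gamma)\big\rceil,\qquad N=\big\lceil A\gamma^{-2}\big(q\ln q\,\ln(1/\gamma)+\ln(\ell/\beta)\big)\big\rceil .$$

The algorithm has the following steps.

1. **Stability Test:** If $\sigma>1$, reject.
2. **Initial Population:** Start with $N$ uniform messages.
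3. **Update:** Form a new population of $N$ independent messages. Each is perfect with probability $2\theta$. Otherwise, draw node degrees and a centered message of $\mathsf c$, and apply the check and variable node rules. To obtain each input, choose a random member of the old population and apply a random label. Then center the resulting $\mu$ at a fresh $Z\sim\mu$.
4. **Decision:** Accept as soon as the population mean of $\mathfrak B$ is at most $\eta$. Reject if this has not happened after $\ell$ updates.

Because of the fresh centering, each update samples exactly from $T_{2\theta}\hat{\mathsf a}$. Here $\hat{\mathsf a}$ is the empirical law of the old population, averaged over $G$.

We count real arithmetic operations, square roots, comparisons and elementary random draws at unit cost. We assume that $B$ is known and that the posterior of a transmitted bit can be sampled.

**Theorem 3.1 (Density Evolution up to Shortening)** *Consider $\mathrm{EGF}(\lambda,\rho,m)$ or $\mathrm{EGL}(\lambda,\rho,m)$ over any BMS channel. The algorithm uses $\mathrm{poly}(q,D,1/\theta)\ln(1/\beta)$ operations. With probability at least $1-\beta$, both of the following hold.*

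1. *If it rejects, density evolution fails.*
2. *If it accepts, density evolution succeeds after shortening by $3\theta$.*

For the second theorem, parametrize the BEC by its erasure probability, the BSC by its crossover probability, and the BAWGNC by the standard deviation of the noise. Call the parameter $h$. The threshold $h^{\mathrm{BP}}$ is the supremum of the $h$ for which density evolution succeeds.

Put $f(x)=\lambda(1-\rho(1-x))$. We call $(\lambda,\rho)$ *non-tangential* if no $x\in(0,1)$ has both $f(x)=x$ and $f'(x)=1$. This condition involves neither $m$ nor the channel.

**Theorem 3.2 (Thresholds in Polynomial Time)** *Fix $(\lambda,\rho)$ with $r>0$, and one of the families BEC, BSC and BAWGNC. For the last two, assume that $(\lambda,\rho)$ is non-tangential. There are a constant $C$ and a randomized algorithm with the following property. Given $\mathrm{EGF}(\lambda,\rho,m)$ or $\mathrm{EGL}(\lambda,\rho,m)$ for any $m$, and $\epsilon,\beta\in(0,1/2)$, it uses at most $(q/\epsilon)^C\ln(1/\beta)$ operations. With probability at least $1-\beta$ it returns a number within $\epsilon$ of $h^{\mathrm{BP}}$.*

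Every $(d_v,d_c)$-regular ensemble is non-tangential. Indeed, an interior fixed point has $x=y^{d_v-1}$ and $1-y=(1-x)^{d_c-1}$. Bernoulli's inequality gives

$$f'(x)=\frac{(d_v-1)(1-y)}{1-x}\cdot\frac{(d_c-1)x}{y}>1.$$

By Sard's theorem, the condition also holds for almost every choice of weights on prescribed sets of degrees.

# 4 Density Evolution with a Finite Population

## 4.1 The Stability Condition

The second part of the next lemma is stated in [15] for BMS channels; see also [4, 21]. We need it for shortened channels too, so we include the standard argument.

**Lemma 4.1 (Stability)** *Let $\mathsf c$ be any invariant density.*

1. *If $\sigma\le1$, $\mathsf a$ is invariant and $x=\mathfrak B(\mathsf a)\le1/(Dq)$, then $\mathfrak B(T\mathsf a)\le\sigma x+7D^2qx^2$.*
2. *If $\sigma>1$, density evolution fails.*

*Proof.* By (2), the quantity $y=\mathfrak B(\rho(\mathsf a))$ satisfies

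$$y\le\frac{\rho(1+(q-1)x)-1}{q-1}\le\rho'(1)x(1+2Dqx)\le3Dx.$$

Part 1 follows from $\mathfrak B(T\mathsf a)=\mathfrak B(\mathsf c)\lambda(y)\le\mathfrak B(\mathsf c)(\lambda'(0)y+y^2)$.

For invariant $\mathsf a$, let $w=w(\mathsf a)=\mathbb E\sum_y\min\{\mu(y),\mu(y+\alpha)\}$. This does not depend on $\alpha\neq0$, and it increases under degradation. Revealing the pair $\{X,X+\alpha\}$ leaves a BMS channel, which is degraded with respect to $\mathrm{BEC}(w)$ by erasure decomposition [16]. So $\mathsf a$ is degraded with respect to the following density: with probability $w$ the message is uniform on $\{0,\alpha\}$ for a random $\alpha\ne0$, and otherwise it is perfect.

Place this density at the leaves of a computation tree of depth $k$. On average, $(\lambda'(0)\rho'(1))^k$ leaves reach the root through variables of degree two only. Suppose such a leaf is the only imperfect one. Then the root has two possible values, which are compared by $k$ uses of a BMS channel with Bhattacharyya constant $\mathfrak B(\mathsf c)$. By Chernoff's theorem the error probability of this comparison is $\mathfrak B(\mathsf c)^ke^{-o(k)}$. Hence

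$$w(T^k\mathsf a)\ge\frac{\sigma^ke^{-o(k)}}{q-1}\,w-O_k(w^2).$$

If $\sigma>1$, then for a suitable $k$ this exceeds $w$ for all small $w>0$. Along density evolution $w$ is non-increasing. It stays positive because $\mathfrak B(T\mathsf a)\ge\mathfrak B(\mathsf c)\lambda(\mathfrak B(\mathsf a))$. So it cannot tend to zero. ∎

## 4.2 The Number of Iterations

We show that a slow trajectory of $T_\theta$ produces an obstruction for $T$. A step with a small decrease of entropy is not enough, because tests can be sensitive to very small entries of a message. We therefore cut the messages at a scale where they rarely have entries.

**Lemma 4.2 (Slow Convergence Implies Failure)** *If $\mathfrak B(T_\theta^\ell\Delta_0)>\eta$, then density evolution without shortening fails.*

*Proof.* Write $\mathsf a_t=T_\theta^t\Delta_0$, and put

$$w=\frac{\gamma}{qD^2},\qquad\Lambda=4w^{-D^2-1},\qquad J=\lceil2qD^2/\gamma\rceil .$$

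Let $\tau$ be one of the numbers $\Lambda^{-2j}$, $1\le j\le J$.

*Truncation.* A genie says whether $\mu(Z)\ge\tau$, and reveals the input if not. Call this operation $U$. If $\psi(0)\ge\tau$, then $U\psi$ is obtained by deleting the entries below $\tau$ and normalizing. Otherwise $U\psi$ is perfect. The operation upgrades every density, commutes with mixtures, and preserves invariance. It loses at most $q$ terms of each $\mathfrak B_\alpha$, each at most $\sqrt\tau$. Hence

$$\mathfrak B(U\mathsf a)\ge\mathfrak B(\mathsf a)-q\sqrt\tau\ge\mathfrak B(\mathsf a)-\gamma. \tag{4}$$

Call $\psi$ *clear* if it has no entry in $[\tau/\Lambda,2\tau]$. Call $\psi'$ *close* to $\psi$ if $|\psi'(x)-\psi(x)|\le\gamma(\psi(x)+\tau)$ for all $x$. If $\psi$ is clear and $\psi'$ is close to it, then $U\psi$ and $U\psi'$ have the same support, and their entries agree within a factor $e^{4\gamma}$. By Lemma 2.1, every test then satisfies

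$$|\varphi(U\psi)-\varphi(U\psi')|\le12\gamma. \tag{5}$$

*Choice of time and scale.* Send a uniform codeword on the infinite computation tree, revealing each symbol with probability $\theta$. Let $p_t$ be the posterior of the root after $t$ iterations. It is a martingale, and its centered version $\psi_t$ has density $\mathsf a_t$.

Put $R_t(x)=(\tau+p_{t+1}(x))/(\tau+p_t(x))$, which has mean one. Telescoping gives

$$\sum_{t<\ell}\mathbb E\sum_x\big(R_t(x)-1-\ln R_t(x)\big)\le q\ln(1+1/\tau)\le3qJ\ln\Lambda .$$

All summands are non-negative. If $\psi_{t+1}$ is not close to $\psi_t$, one of them is at least $\gamma^2/4$. Since $\ell\ge12qJ\gamma^{-3}\ln\Lambda$, this event has probability at most $\gamma$ on average over $t<\ell$.

The $J$ intervals $[\tau/\Lambda,2\tau]$ are disjoint. So a message is unclear for at most $q$ values of $j$. Averaging over $t$ and $j$, we find a pair for which

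$$\mathbb P\{\psi_{t+1}\text{ not close to }\psi_t\}+D^2\,\mathbb P_{\mathsf a_t}\{\text{unclear}\}+\mathbb P_{T\mathsf a_t}\{\text{unclear}\}\le2\gamma. \tag{6}$$

Fix this pair and put $\mathsf b=U\mathsf a_t$. By (5) and (6),

$$\varphi(\mathsf b)\le\varphi(U\mathsf a_{t+1})+14\gamma=(1-\theta)\varphi(UT\mathsf a_t)+14\gamma. \tag{7}$$

*Truncating the inputs.* Couple $T\mathsf a_t$ and $T\mathsf b$ by replacing each input $\psi_i$ with $U\psi_i$. Including the channel, at most $D^2$ messages enter an update. By (1) and (6), outside an event of probability $3\gamma$ the following hold: each of these messages has $\psi(0)\ge w\ge\tau$, all inputs are clear, and the original output is clear.

In this case truncation changes each input by at most $2q\tau/\Lambda$ in $\ell^1$ norm. It therefore changes the unnormalized output by at most $2qD^2\tau/\Lambda$. The original unnormalized output has mass at least $w^{D^2}$. So the normalized outputs differ by at most

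$$\frac{4qD^2\tau}{\Lambda w^{D^2}}=\gamma\tau,$$

and the new output is close to the original one. By (5),

$$\varphi(UT\mathsf a_t)\le\varphi(UT\mathsf b)+15\gamma\le\varphi(T\mathsf b)+15\gamma .$$

Together with (7), this gives for every test

$$\varphi(\mathsf b)\le(1-\theta)\varphi(T\mathsf b)+29\gamma. \tag{8}$$

*Absorbing the error.* We have $\mathfrak B(\mathsf a_t)\ge\mathfrak B(\mathsf a_\ell)>\eta$. Averaging (8) over tests and using (4) gives $\mathfrak B(T\mathsf b)\ge\eta-30\gamma\ge\eta/2$. By Lemma 2.1, $\theta\varphi(T\mathsf b)\ge\theta\eta^2/4=30\gamma$ for every test. So (8) implies $T\mathsf b\succeq\mathsf b$.

By induction, $T^s\Delta_0\succeq\mathsf b$ for all $s$. Since $\mathfrak B(\mathsf b)>0$, density evolution fails. ∎

## 4.3 The Size of the Population

**Lemma 4.3 (Uniform Accuracy of a Sample)** *Draw $N$ independent messages from an invariant density $\mathsf d$. Let $\hat{\mathsf d}$ be their empirical law, averaged over $G$. With probability at least $1-\beta/\ell$, every test satisfies $|\varphi(\hat{\mathsf d})-\varphi(\mathsf d)|\le\gamma$.*

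*Proof.* We use two standard facts about a class of $[0,1]$-valued functions [3].

- Suppose the class has $k$ real parameters, and for fixed $(\mu,t)$ the condition $\varphi(\mu)\ge t$ is a polynomial inequality of degree at most $d$ in them. Then its pseudo-dimension is $O(k\ln(d+1))$.
- If the pseudo-dimension is $V$, then $O(\gamma^{-2}(V\ln(1/\gamma)+\ln(1/\beta')))$ samples estimate all means within $\gamma$, with probability at least $1-\beta'$.

By continuity it suffices to treat tests for which $P$ has full support. Their denominators in (3) are positive. Clearing them turns $\varphi(\mu)\ge t$ into an inequality of degree at most $q+4$ in the $2q$ parameters $(P,g)$. So $V=O(q\ln q)$. Averaging over $G$ preserves the estimate, because $G$ permutes the tests and fixes $\mathsf d$. ∎

*Proof of Theorem 3.1.* The operation count follows from the values of $N$ and $\ell$. A rejection in step 1 is correct by Lemma 4.1, so assume $\sigma\le1$.

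Let $\hat{\mathsf a}_t$ be the $G$-averaged population after $t$ updates. By Lemma 4.3, with probability at least $1-\beta$, all updates and all tests satisfy

$$|\varphi(\hat{\mathsf a}_{t+1})-(1-2\theta)\varphi(T\hat{\mathsf a}_t)|\le\gamma. \tag{9}$$

The same bound then holds for $\mathfrak B$.

Suppose $\mathfrak B(\hat{\mathsf a}_{t+1})>\eta$. Then $\mathfrak B(T\hat{\mathsf a}_t)\ge\eta/2$, and Lemma 2.1 gives $\gamma\le\theta\varphi(T\hat{\mathsf a}_t)$ for every test. Hence (9) yields $T_\theta\hat{\mathsf a}_t\succeq\hat{\mathsf a}_{t+1}\succeq T_{3\theta}\hat{\mathsf a}_t$. By monotonicity, as long as the algorithm has not accepted,

$$T_\theta^t\Delta_0\ \succeq\ \hat{\mathsf a}_t\ \succeq\ T_{3\theta}^t\Delta_0 .$$

If the algorithm rejects, the left relation at $t=\ell$ and Lemma 4.2 show that density evolution fails.

If it accepts at time $t+1$, the right relation gives

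$$\mathfrak B(T_{3\theta}^{t+1}\Delta_0)\le\mathfrak B(T_{2\theta}\hat{\mathsf a}_t)\le\eta+\gamma\le2\eta .$$

By Lemma 4.1, each further application of $T_{3\theta}$ multiplies $\mathfrak B$ by at most $(1-3\theta)(1+\theta)<1$. ∎

# 5 Sensitivity of the Threshold to Shortening

In this section $(\lambda,\rho)$ and the channel family are fixed as in Theorem 3.2. The letter $C$ denotes constants independent of $m$, $G$ and $\epsilon$, which may change from line to line. Since $q\ge2$, a factor $q^C$ absorbs any constant.

**Lemma 5.1 (Sensitivity)** *There are $C$ and $\epsilon_0>0$ such that, for every $m$ and $0<\epsilon\le\epsilon_0$, density evolution fails at $h^{\mathrm{BP}}+\epsilon$ even after shortening by $\epsilon q^{-C}$.*

We first note that $h^{\mathrm{BP}}$ stays in a fixed compact interval in the interior of the parameter range. It is at most the Shannon limit for rate $r$. In the other direction, (2) gives

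$$z(T\mathsf a)\le\mathfrak B(\mathsf c)\big((1+z(\mathsf a))^D-1\big). \tag{10}$$

After one iteration $1+z\le(1+B)^m$. Each later iteration therefore multiplies $z$ by at most $2DmB\,((1+B)^{D+1}/2)^m$. For small $B$ this is less than one for all $m$. We take $\epsilon_0$ small enough that $h^{\mathrm{BP}}+\epsilon_0$ also stays in a compact interior interval.

*Proof of Lemma 5.1 for the BEC.* Write $\mathsf c_h$ for the channel density. A test of $\mathsf c_h$ is the mean of an increasing function of the set of erased bits, and this function vanishes on the empty set. Let $P(h)$ be the probability that it exceeds a given non-negative level. The inequality of Moore and Shannon [13] for increasing events gives

$$P'\ge\frac{P(1-P)}{h(1-h)}\ge(1-h)^mP .$$

Integrating over $h$ and over the level gives $\varphi(\mathsf c_h)\le(1-\epsilon q^{-C})\varphi(\mathsf c_{h+\epsilon/2})$. So the shortened version of $\mathsf c_{h+\epsilon/2}$ is $\succeq\mathsf c_h$. Take $h=h^{\mathrm{BP}}+\epsilon/2$. ∎

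No such comparison is available on the BSC or the BAWGNC, whose outputs never determine a symbol. We will instead compare the two perturbations at a fixed point, in the spirit of Aizenman and Grimmett [1].

From now on $\mathsf c$ is the density of one of these two channels at $h=h^{\mathrm{BP}}$, and $I\ge r$ is the capacity of the bit channel. The messages of $\mathsf c$ have full support. Both $-\log_q\psi(0)$ and $-\log_q\min_x\psi(x)$ are averages of $m$ independent variables with bounded mean and variance. The first has mean $1-I$.

## 5.1 The Limiting Density

On the infinite computation tree, the posterior of each symbol given its subtree converges by the martingale theorem. The centered limits obey the node rules and have $\psi(0)>0$. Let $\mathsf a=T\mathsf a$ be their density, and let $x$ be the probability that a message of $\mathsf a$ is imperfect. Density evolution fails exactly when $x>0$.

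**Lemma 5.2 (Zero–One Law for Supports)** *Almost every message of $\mathsf a$ is perfect or has full support, and $f(x)=x$. If $x>0$, then $f'(x)<1$.*

*Proof.* Supports add at a check node and intersect at a variable node. The channel messages do not affect them. So for every $j$, the support at the root is determined by the tree and by the channel messages below depth $j$.

By Kolmogorov's zero–one law, the support is a function of the tree alone. It contains $0$, and it is $G$-invariant because $\mathsf c$ is. Hence it equals $\{0\}$ or $\mathcal S$. An output is therefore imperfect exactly when each of its checks has an imperfect input. This gives $f(x)=x$.

We have $f'(1)=0$, so let $0<x<1$. We use the two-copy argument of [2]. Take two trees which agree to depth $j$ and are independent below it. Let $d_j$ be the probability that exactly one of the two root messages is perfect.

Then $d_j>0$, since all messages at depth $j$ may be perfect in one tree and imperfect in the other. Also $d_j\to0$, since perfection is a function of the tree. The expected number of pivotal inputs in one update is $f'(x)$, so

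$$d_{j+1}=f'(x)d_j+O(d_j^2).$$

Thus $f'(x)\le1$, and non-tangency excludes equality. ∎

## 5.2 Large Alphabets

We need a version of full support which is uniform in $m$. For a density $\mathsf d$, put

$$\Gamma_\tau(\mathsf d)=\max_{\alpha\in\mathcal S}\mathbb P\{\psi\text{ is imperfect and }\psi(\alpha)<\tau\}.$$

In the next two proofs, $\alpha$ is uniform on $\mathcal S$ and independent of everything else. We write $o_P(1)$ for a term which tends to zero in probability as $m\to\infty$.

**Lemma 5.3 (Undecided Messages Are Spread Out)** *There is a $C$ such that the centered message of $\mathsf a$ satisfies*

$$\mathbb P\{\psi(0)\le1/2,\ \psi(\alpha)<q^{-C}\}\to0\qquad(m\to\infty).$$

*Proof.* Put $\iota(\psi)=-\log_q\psi(0)$. By (1), $\iota\le1+o_P(1)$.

*One node.* Let $\psi$ be the convolution of independent centered messages $\psi_i$ with invariant laws, and write $\iota_i=\iota(\psi_i)$. After independent uniform labels are applied, a fixed non-zero tuple of symbols sums to zero with probability at most $1/(q-1)$. Hence

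$$\psi(0)=\prod_i\psi_i(0)+R,\qquad R\ge0,\quad\mathbb ER\le\frac1{q-1}.$$

Together with (1), this gives $\iota(\psi)=\min\{1,\sum_i\iota_i\}+o_P(1)$.

The normalizing constant of the product $\psi_1\psi_2$ is $(\psi_1*\psi_2)(0)$. So the normalized product has $\iota=(\iota_1+\iota_2-1)_++o_P(1)$. If its entry at zero is at most $1/2$, then $\psi_1(0)\psi_2(0)\le R$, and so $\iota_1+\iota_2\ge1-o_P(1)$. Corresponding rules for dimensions of subspaces appear in [20].

For the convolution we also claim that, for fixed $\delta>0$,

$$\mathbb P\Big\{\sum_i\iota_i\ge1+\delta,\ \psi(\alpha)<q^{-2}\Big\}\to0. \tag{11}$$

The proof is that of the leftover hash lemma [9]. Given the uncentered messages $\mu_i$, let $s(y)$ be the probability that $\sum_i Z_i=y$ and $\prod_i\mu_i(Z_i)\le q^{-1-\delta}$. Let $w=\sum_ys(y)$, which is unchanged by relabeling. The collision bound above gives

$$\mathbb E\sum_ys(y)^2\le q^{-1-\delta}+\frac{\mathbb Ew^2}{q-1}.$$

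The point $V=\alpha+\sum_i Z_i$ is uniform and independent of the $\mu_i$ and $Z_i$. Hence $\mathbb E(qs(V)-w)^2\le q^{-\delta}+1/(q-1)$. Since $\psi(\alpha)\ge s(V)$, the probability in (11) is at most

$$\mathbb E\big[w\,\mathbb 1_{\{qs(V)<1/q\}}\big]\le1/q+\mathbb E|qs(V)-w|\to0 .$$

*Two decoders.* Take a computation tree of fixed depth $k>2+2/r$, with leaves drawn from $\mathsf a$. Run BP on it twice with the same leaves. The first run uses the channel messages at the internal variables, so its root message has density $\mathsf a$. The second run omits them.

Up to $o_P(1)$, the values of $\iota$ in the first run follow the recursion

$$u=\min\Big\{1,\sum_iu_i\Big\}\ \text{ at checks},\qquad u=\Big(1-I-\sum_j(1-u_j)\Big)_+\ \text{ at variables},$$

with $u=\min\{1,\iota\}$ at the leaves. Those of the second run follow the same recursion without $I$. Call its solution $\tilde u$. Then $u\le\tilde u\le1$ everywhere.

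Call a check message *saturated* if $\sum_i\tilde u_i\ge1+r/2$ or if one of its inputs is saturated. Call an internal variable message saturated if all its check inputs are. Leaves are not saturated. We claim that an unsaturated check message in iteration $j$ with $u>0$ satisfies

$$\tilde u-u\ge(j-1)I-jr/2. \tag{12}$$

Such a message has an input with $u_i>0$. This input is unsaturated, and $\tilde u-u\ge\tilde u_i-u_i-r/2$. That proves (12) for $j=1$. For $j>1$, the input has an unsaturated check input of its own, with values $u',\tilde u'$. From $u_i>0$ we get $u'>0$ and $\tilde u_i-u_i\ge I+\tilde u'-u'$. Induction proves (12).

For $j=k$ the right side of (12) exceeds one. So every check input of the root with $u>0$ is saturated.

*The root.* Suppose the root has $\psi(0)\le1/2$ in the first run. By the rule for products, the normalized product of its check inputs has $\iota\ge I-o_P(1)$. Outside an event of vanishing probability, all these inputs therefore have $u>0$, and the root is saturated.

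Outside another such event, three further properties hold:

- Every message of the second run has entry at least $q^{-2}$ at zero, by (1).
- In the second run, every check with $\sum_i\tilde u_i\ge1+r/2$ has entry at least $q^{-2}$ at $\alpha$, by (11).
- Every entry of every channel message is at least $q^{-C}$.

The node rules satisfy

$$\psi(\alpha)\ge\psi_i(\alpha)\prod_{i'\ne i}\psi_{i'}(0)\ \text{ at checks},\qquad\psi(\alpha)\ge\prod_j\psi_j(\alpha)\ \text{ at variables}. \tag{13}$$

The tree has bounded size. So in the second run every saturated message, including the root, has entry at least $q^{-C}$ at $\alpha$. Restoring the channel messages multiplies the weight of each codeword by a number in $[q^{-C},1]$. The bound therefore holds in the first run too, with a larger $C$. ∎

**Lemma 5.4 (Uniform Tail Bound)** *For every $\kappa>0$ there is a $C$ such that $\Gamma_{q^{-C}}(\mathsf a)\le\kappa$ for all $m$.*

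*Proof.* For each $m$ there are finitely many groups $G$, and Lemma 5.2 gives $\Gamma_\tau(\mathsf a)\to0$ as $\tau\to0$. So if the claim is false, there is a sequence with $m\to\infty$, $C_m\to\infty$ and $\Gamma_{q^{-C_m}}(\mathsf a)>\kappa$.

The polynomial $f$ has finitely many fixed points. Pass to a subsequence on which $x$ is constant and

$$y_C=\lim\mathbb P\{\psi(\alpha)\ge q^{-C}\}$$

exists for every integer $C$. Put $y=\sup_Cy_C$. By (1) and invariance, $y\le x-\kappa$. Applying (13) to $\mathsf a=T\mathsf a$ gives $y\ge f(y_C)$ for every $C$, and so $f(y)\le y$. We will reach a contradiction by proving $x\le y$.

Say that $\mathsf a$ has *type* $(u,p)$ if $\mathsf a=u\mathsf a'+(1-u)\mathsf a''$ with $P_e(\mathsf a'')\le p$. Call the two parts *bad* and *good*. To start, take $C$ from Lemma 5.3, and declare $\mu$ bad if its entry at an independent uniform point is at least $q^{-C}$. Since $Z+\alpha$ is such a point, that lemma gives a type with $u\le y+o(1)$ and $p=o(1)$.

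*Improving the type.* Choose a constant $k$ with $\mathfrak B(\mathsf c)^k\le q^{-5}$, and consider the tree of $T^k\mathsf a=\mathsf a$. A *witness* is a subtree which contains the root, one check below each of its internal variables, and all inputs of those checks. It has at most $M=D^k$ leaves, and its codewords are determined by their values at the leaves. Let $F(u)$ be the probability that every witness has at least two bad leaves.

Suppose some witness has at most one bad leaf. Make hard decisions at its good leaves. Among its codewords which contradict at most one decision, choose the most likely given the internal channel outputs.

Two or more decisions are wrong with probability at most $M^2p^2$. Otherwise the transmitted word is a candidate, and every other candidate differs from it in at most three leaves. There are at most $(Mq)^3$ such words. A word which differs at the root differs in at least $k$ internal variables, so it wins with probability at most $\mathfrak B(\mathsf c)^k$. BP is optimal on the tree. Hence type $(u,p)$ implies type

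$$\big(F(u),\ M^2p^2+M^3q^{-2}\big).$$

The function $F$ is continuous and non-decreasing, and $F(u)=O(u^2)$. The probability that every witness has at least one bad leaf is the iterate $f^{k}(u)$. For $0<u<1$ we have $F(u)<f^k(u)$. Indeed, if leaves are turned bad one at a time, the minimum number of bad leaves in a witness passes through the value one.

Now fix a large $m$ in the subsequence and iterate this improvement. Eventually $p\le1/(2q)$. If $y>0$, then $F(y)<y$, so $u\le y$ from the first step on. If $y=0$, then $u\to0$, and we can eventually merge the bad part into the good part. In both cases $\mathsf a$ has a type with $u\le y$ and $p\le1/q$. By (2), the good part has $z\le3$.

*From good to perfect.* Apply $T$ one step at a time. Call an output good if one of its checks has only good inputs. The bad fraction changes from $u$ to $f(u)$, and so stays at most $y$. The value of $z$ on the good part obeys (10). It tends to zero, because $\mathfrak B(\mathsf c)$ is small for large $m$.

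Thus $\mathsf a$ has parts of mass at least $1-y$ with arbitrarily small $z$. Its perfect messages therefore have mass at least $1-y$, that is, $x\le y$. ∎

## 5.3 Paying for Shortening with Noise

Fix a test, normalized so that $g(X)$ has mean zero and variance one. Let $x_0$ be a mode of $P$, and put

$$W=\max_{x'\in\mathcal S}P(x')^2\big(g(x')-g(x_0)\big)^2 .$$

Let $Q(\mathsf d)=\mathbb E[(1-\varphi(\mu))\mathbb 1_{\{\mu\text{ imperfect}\}}]$. Then $\varphi(\mathsf d)$ is the probability of an imperfect message, minus $Q(\mathsf d)$. The number $W$ can be arbitrarily small. The point of the next lemma is that it appears in both an upper and a lower bound.

**Lemma 5.5 (Soft Information)** *For every density $\mathsf d$ and every $\tau>0$,*

$$Q(\mathsf d)\le\Gamma_\tau(\mathsf d)+4q^3W/\tau, \tag{14}$$

$$\varphi(\mathsf d)-\varphi(\mathsf c\circledast\mathsf d)\ge q^{-C}\tau^2W\min_{\alpha}\mathbb P_{\mathsf d}\{\psi(0)\ge\tau,\ \psi(\alpha)\ge\tau\}. \tag{15}$$

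*Proof.* We have

$$1-\varphi(\mu)=\sum_y\frac{((Pg)*\mu)(y)^2}{(P*\mu)(y)},\qquad\|Pg\|_1\le2\,\mathbb E|g(X)-g(x_0)|\le2q\sqrt W .$$

The terms with $\mu(y+x_0)\ge\tau$ have denominator at least $\tau/q$. Together they contribute at most $4q^3W/\tau$. By Cauchy–Schwarz, the other terms contribute at most

$$\sum_{x'}P(x')g(x')^2\,\mathbb P\{\psi(x'+x_0)<\tau\mid\mu\}.$$

Averaging over imperfect $\mu$ proves (14).

For (15), let $P'$ be the posterior of $X$ given the output of $\mathsf d$. Put $v=P'\cdot(g-\mathbb E_{P'}g)$. An observation through $\mathsf c$ reduces the conditional variance, on average, by

$$\mathbb E_{\mu\sim\mathsf c}\sum_y\frac{(v*\mu)(y)^2}{(P'*\mu)(y)}\ge\mathbb E\|v*\mu\|_2^2\ge\omega^m\|v\|_2^2 .$$

Here $\omega=\mathbb E\tanh^2(L/2)$, where $L$ is the log-likelihood ratio of the bit channel. The last step is Parseval's identity, since each Fourier coefficient of $\mu$ has mean square at least $\omega^m$. Note that $\omega^m\ge q^{-C}$.

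Let $x_1$ attain the maximum in $W$. The event $X=x_0$ has probability at least $1/q$ and is independent of the centered message $\psi$ of $\mathsf d$. Suppose that it occurs and that $\psi(0),\psi(x_0+x_1)\ge\tau$. Then $P'(x_0)$ and $P'(x_1)$ are both at least $\tau P(x_1)$. Hence $\|v\|_2^2\ge\tau^2W/2$, and (15) follows. ∎

**Lemma 5.6 (Extra Noise Dominates Erasure)** *Let $\mathsf c'$ be the channel density at $h^{\mathrm{BP}}+\epsilon$, where $\epsilon\le\epsilon_0$. Then $\mathsf c'\succeq(1-\epsilon')\mathsf c+\epsilon'\Delta_0$ with $\epsilon'=\epsilon q^{-C}$.*

*Proof.* It suffices to prove this before averaging over $G$. Couple the two outputs as a Markov chain $X\to Y\to Y'$ by adding independent noise, and put $H=\mathbb E[g(X)\mid Y]$. We must show that $\mathbb E\operatorname{Var}(H\mid Y')\ge\epsilon'\operatorname{Var}H$.

The $\chi^2$-divergence between the laws of $Y$ under any two inputs is at most $q^C$. By Cauchy–Schwarz, for any symbols $a,b$,

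$$\big(\mathbb E[H\mid X=a]-\mathbb E[H\mid X=b]\big)^2\le q^C\operatorname{Var}(H\mid X=a).$$

Averaging over $a$ and $b$ gives $\operatorname{Var}H\le q^C\,\mathbb E\operatorname{Var}(H\mid X)$.

Given $X$, the pair $(Y,Y')$ consists of $m$ independent binary or jointly Gaussian pairs. Each has maximal correlation $\varrho$ with $1-\varrho^2\ge\epsilon/C$. The maximal correlation of independent pairs equals the largest individual one [22]. Therefore

$$\mathbb E\operatorname{Var}(H\mid Y')\ge\mathbb E\operatorname{Var}(H\mid Y',X)\ge(1-\varrho^2)\,\mathbb E\operatorname{Var}(H\mid X).$$

The two estimates give the claim. ∎

*Proof of Lemma 5.1 for the BSC and BAWGNC.* Suppose first that $\sigma\ge1$ at $h^{\mathrm{BP}}$. Lemma 5.6 gives $\mathfrak B(\mathsf c')\ge\mathfrak B(\mathsf c)+\epsilon'(1-\mathfrak B(\mathsf c))$, and $\mathfrak B(\mathsf c)$ is bounded away from one. So $\mathsf c'$ has $\sigma>1$ even after shortening by $\epsilon'/C$, and Lemma 4.1 applies.

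Now let $\sigma<1$. By Lemma 4.1 and the continuity of finitely many iterations in $h$, success at $h^{\mathrm{BP}}$ would imply success slightly above it. Hence $x>0$. By Lemma 5.2, the number $\zeta=x(1-f'(x))$ is positive. It takes only finitely many values as $m$ varies.

Put $\kappa=\zeta/(12D^4)$. By Lemma 5.4 for $\mathsf a$, and Markov's inequality for $\mathsf c$, there is a $\tau_0=q^{-C}$ with $\Gamma_{\tau_0}(\mathsf a)\le\kappa$ and $\Gamma_{\tau_0}(\mathsf c)\le\kappa$. Put $\tau=\tau_0^{D^2}$.

Consider one update with fixed degrees, in which some inputs are drawn from $\mathsf a$ and the others are revealed. By (13) and a union bound, its output, with or without the channel factor, has

$$\Gamma_\tau\le2D^2\kappa. \tag{16}$$

Let $\mathsf b=(1-s)\mathsf a+s\Delta_\infty$, where $s>0$ is small. In the update $T\mathsf b$, the configurations with no revealed input contribute at most $Q(T\mathsf a)=Q(\mathsf a)$ to $Q$. The others have probability at most $D^2s$. By (14) and (16),

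$$Q(T\mathsf b)\le Q(\mathsf a)+D^2s\big(2D^2\kappa+4q^3W/\tau\big).$$

We also have $Q(\mathsf a)\le\kappa+4q^3W/\tau$, as well as

$$\varphi(T\mathsf b)=f((1-s)x)-Q(T\mathsf b),\qquad\varphi(\mathsf b)=(1-s)(x-Q(\mathsf a)).$$

Since $f((1-s)x)-(1-s)x=s\zeta+O(s^2)$, it follows that for all $s$ below a positive constant,

$$\varphi(T\mathsf b)-\varphi(\mathsf b)\ge\frac{s\zeta}2-\frac{8D^2q^3s}{\tau}\,W. \tag{17}$$

Let $T'$ be the update with channel $\mathsf c'$, and put $\mathsf d=\lambda(\rho(\mathsf b))$. By (16), the probability in (15) is at least $f((1-s)x)-4D^2\kappa\ge x/2$ for small $s$. Lemmas 2.1, 5.6 and 5.5 give

$$\varphi(T'\mathsf b)-\varphi(T\mathsf b)\ge\epsilon'\big(\varphi(\mathsf d)-\varphi(\mathsf c\circledast\mathsf d)\big)\ge\epsilon q^{-C}W. \tag{18}$$

Choose $s=\epsilon q^{-C'}$, with $C'$ so large that (18) covers the negative term in (17). This choice does not depend on the test. Put $\theta=s\zeta/2$. For every test,

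$$\varphi(T'_\theta\mathsf b)\ge\varphi(T'\mathsf b)-\theta\ge\varphi(\mathsf b).$$

Thus $T'_\theta\mathsf b\succeq\mathsf b$, and so $(T'_\theta)^t\Delta_0\succeq\mathsf b$ for all $t$. Since $\mathfrak B(\mathsf b)>0$, density evolution fails. ∎

*Proof of Theorem 3.2.* We may assume that $\epsilon\le\epsilon_0$, and that the constant $C$ of Lemma 5.1 is positive. Put $3\theta=(\epsilon/2)q^{-C}$. By Theorem 3.1, a rejection at parameter $h$ implies $h\ge h^{\mathrm{BP}}$. By the same theorem and Lemma 5.1, an acceptance implies $h<h^{\mathrm{BP}}+\epsilon/2$.

Bisection between $0$ and the Shannon limit therefore locates $h^{\mathrm{BP}}$ within $\epsilon$ in $O(\ln(1/\epsilon))$ runs. Divide the failure probability $\beta$ equally among the runs. ∎

# 6 Conclusion

For uniform labels, the dimension of the message space does not force an exponential cost on the analysis of non-binary LDPC ensembles. On any BMS channel, the success of density evolution can be decided in randomized polynomial time at a small cost in rate. For a fixed degree distribution of positive rate, the threshold itself can be approximated in randomized polynomial time on the BEC, and on the BSC and BAWGNC when the distribution is non-tangential.

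Several questions remain. Our population sizes and iteration counts are far larger than those used in practice. The exponent in Theorem 3.2 comes from a compactness argument, and it would be useful to make it explicit. For tangential degree distributions on the BSC and BAWGNC, and for other BMS families, we have only Theorem 3.1. Our proofs rely on uniform labels, so they do not cover the non-uniform label distributions proposed in [15]. Finally, we do not know whether the algorithm can be made deterministic.
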